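# Singular control of Lévy processes with non-increasing marginal costs: a stopping bound within a factor of two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted singular control of a Lévy process with exponential moments. The running cost is non-negative and convex, the state-dependent marginal cost of control is non-negative and non-increasing, and both satisfy standard smoothness, growth and non-degeneracy conditions. In this class no barrier need be optimal, and the connection with optimal stopping can fail. We prove that both properties survive up to a universal constant. A primitive of the stopping value is a lower bound for the control value, and one explicit barrier costs at most twice this bound from every initial state. Without positive jumps the factor becomes $\max_{t>0}(1+1/t)(1-e^{-t})=1.2984\ldots$, which is sharp for that barrier. Examples show that the general factor cannot be lowered below $4/3$, and that no finite factor exists if either shape condition on the costs is dropped.

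## 1. Introduction

Singular control models the regulation of inventories, dividends and emissions, and much of its theory concerns the optimality of reflection at a barrier. For Lévy processes with jumps in both directions, Noba and Yamazaki [13] proved optimality when the running cost $f$ is convex and the marginal control cost $c$ is constant. Mordecki, Muler and Oliú [11] allowed $c$ to depend on the state. They showed that a barrier is optimal, that it is the boundary of an associated optimal stopping problem (OSP), and that the control value is a primitive of the stopping value.

These conclusions require an averaging function $Q$ to be non-positive up to a root, and positive and non-decreasing after it [11, Assumption 4]. This condition couples the costs with the law of the process. The pollution model of [11] is motivated by a simpler property, namely that $c$ is non-increasing, and the condition is verified there for exponential costs.

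In the present paper we ask how much of [11] remains true for a convex $f\ge0$ and an arbitrary non-increasing $c\ge0$. Exact optimality is known to be fragile in related models. Junca, Moreno-Franco and Pérez [6] find optimal multibarrier strategies for Brownian motion with a state-dependent reward. Saarinen [14] characterizes barrier optimality for diffusions with a constant reward and gives examples where it fails. The connection with stopping can also break down [3, 10]. To our knowledge, no bound on the size of these failures was available for the problem of [11].

Our main contribution is Theorem 1. Under Assumptions 1 and 2 below, which impose no shape condition on $Q$ or on the jump measure, it gives
$$U(x)\le G(x)\le J(x,D^b)\le 2U(x),\qquad x\in\mathbb R .$$
Here $G$ is the control value, $U$ is a primitive of the stopping value, and $J(x,D^b)$ is the cost of reflecting at an explicit level $b$ that does not depend on $x$. Theorem 2 determines the exact worst case of this barrier for processes without positive jumps.

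Theorem 3 shows how far the results of [11] can be carried into this class. The ratio $G/U$ can approach $4/3$. Every barrier can lose more than 13% from some initial state. Reflection at the lowest point of the stopping region can be arbitrarily bad. We do not determine the best constant in Theorem 1, which lies between $4/3$ and $2$.

The link between control and stopping is classical [7], as is the decomposition of a control into a family of stopping times [1, 5]. Averaging through the Wiener–Hopf factors is used in [11, 15, 16], and an ergodic counterpart of our function $\Gamma$ appears in [2]. Our task is to convert an *unordered* family of stopping times into one fixed barrier at a bounded loss. We use convex minorants, as in Myerson's ironing [12], and an integral inequality in the spirit of Erickson's bound on renewal functions [4]. Constant-factor guarantees for other policies and models are familiar in inventory theory [9].

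Section 2 gives the setting and the statements. Section 3 proves the inequalities. Section 4 applies them to pollution abatement and constructs the examples behind the sharpness claims.

## 2. Main results

### 2.1. Preliminaries

Let $X$ be a Lévy process with $X_0=0$, on a filtered probability space satisfying the usual conditions. Write $\phi(z)=\log\mathbf Ee^{zX_1}$ and fix a discount rate $\delta>0$.

**Assumption 1.** There is $\theta>0$ with $\max(\phi(\theta),\phi(-\theta))<\delta$.

Let $e_\delta$ be an independent exponential time of rate $\delta$. Let $S$ and $I$ be the supremum and infimum of $X$ on $[0,e_\delta]$. We use two facts from the Wiener–Hopf factorization [8, Chapter 6].

First, $X_{e_\delta}$ has the law of a sum of independent copies of $S$ and $I$. Hence $\mathbf Ee^{\theta S}$ and $\mathbf Ee^{-\theta I}$ are finite.

Second, there are $a\ge0$ and a non-increasing function $\bar\nu\ge0$ such that
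$$\frac1{\mathbf Ee^{-qS}}=1+q\int_{[0,\infty)}e^{-qy}\,m(dy)\quad(q>0),\qquad m(dy)=a\,\delta_0(dy)+\bar\nu(y)\,dy, \tag{1}$$
where $\delta_0$ is the unit mass at zero. Up to normalization, $a$ and $\bar\nu$ are the drift and jump tail of the killed ascending ladder height process. In the compound Poisson case, (1) holds because $S$ is a geometric sum of strict ladder heights. Letting $q\downarrow0$ shows that $m$ has total mass $\mathbf ES$.

**Assumption 2.** The costs $f,c:\mathbb R\to[0,\infty)$ are continuously differentiable and satisfy the following.

(i) **Shape.** $f$ is convex and $c$ is non-increasing.

(ii) **Growth.** $f$, $|f'|$ and $c$ are bounded by a multiple of $\cosh(\theta x)$.

(iii) **Non-degeneracy.** $f'-\delta c$ takes both positive and negative values.

Condition (iii) serves only to make the barrier finite.

**Definition 1 (Controls).** A control is an adapted, right-continuous, non-decreasing process $D$ with $D_{0-}=0$. Its cost from the initial state $x$ is
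$$\begin{aligned}J(x,D)=\mathbf E\Big[&\int_0^\infty e^{-\delta t}\big(f(x+X_t-D_t)\,dt+c(x+X_t-D_t)\,dD^c_t\big)\\&+\sum_{t\ge0}e^{-\delta t}\int_{D_{t-}}^{D_t}c(x+X_t-u)\,du\Big],\end{aligned}$$
where $D^c$ is the continuous part of $D$. The control is *admissible* if $J(x,D)<\infty$ and $\mathbf ED_t<\infty$ for all $t$. The *reflecting control* at $k\in\mathbb R$ is $D^k_t=(x+\sup_{s\le t}X_s-k)^+$.

### 2.2. The control problem and main results

As in [11], let $G(x)$ be the infimum of $J(x,D)$ over admissible controls. The associated OSP is
$$v(x)=\inf_\tau\mathbf E\Big[\int_0^\tau e^{-\delta t}f'(x+X_t)\,dt+e^{-\delta\tau}c(x+X_\tau)\Big].$$
Terms containing $e^{-\delta\tau}$ are zero on $\{\tau=\infty\}$. Put
$$H(x)=\mathbf E\int_0^\infty e^{-\delta t}f'(x+X_t)\,dt,\qquad U(x)=J(x,0)-\int_{-\infty}^x(H-v)(y)\,dy .$$
The integrand $H-v$ is non-negative, and Theorem 1 shows that $U$ is finite. Since $H$ is the derivative of $J(\cdot,0)$, the function $U$ is a primitive of $v$.

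To select the barrier, define
$$F(z)=\delta^{-1}\mathbf Ef(z+I),\quad C(z)=\int_0^zc(y)\,dy,\quad R(z)=\int c(z+y)\,m(dy),$$
and set
$$\Gamma=F-C+R .$$
By Assumption 2, $F-C$ is convex and tends to $+\infty$ at both ends of the line. The function $R$ is continuous and non-negative. Thus $\Gamma$ attains its minimum. **Throughout, $b$ denotes any global minimizer of $\Gamma$.**

Proposition 1 below shows that
$$J(x,D^k)=C(x)+\mathbf E\,\Gamma\big((x+S)\wedge k\big). \tag{2}$$
For $x\ge k$ this equals $C(x)+\Gamma(k)$. A barrier that is optimal from every initial state must therefore minimize $\Gamma$. In particular, the threshold of [11] does so whenever the theorems of that paper apply.

**Theorem 1.** *Under Assumptions 1 and 2, for every $x\in\mathbb R$,*
$$U(x)\le G(x)\le J(x,D^b)\le2\,U(x).$$

**Theorem 2.** *Suppose in addition that $X$ has no positive jumps. Then, for every $x\in\mathbb R$,*
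$$J(x,D^b)\le\kappa\,U(x)\le\kappa\,G(x),\qquad \kappa=\max_{t>0}\Big(1+\frac1t\Big)(1-e^{-t})=1.2984\ldots$$
*The supremum of $J(x,D^b)/G(x)$ over this class equals $\kappa$. It is approached by Brownian motions with drift and smooth costs.*

**Theorem 3.** *For each of (i)–(iii), and each $\gamma$ in the stated range, there are a process, a discount rate and smooth costs that satisfy Assumptions 1 and 2 and have the stated property.*

*(i) For $\gamma<4/3$: $G(0)>\gamma\,U(0)$.*

*(ii) For $\gamma<\sqrt\kappa=1.139\ldots$: for every $k\in\mathbb R$ there is an $x$ with $J(x,D^k)>\gamma\,G(x)$.*

*(iii) For $\gamma<\infty$: the point $x_0=\inf\{v=c\}$ is finite and $J(0,D^{x_0})>\gamma\,G(0)$.*

*Moreover:*

*(iv) If Assumption 2(i) is changed by replacing "$f$ is convex" with "$f$ is non-decreasing", or "$c$ is non-increasing" with "$c$ is non-decreasing", then $\inf_kJ(0,D^k)/G(0)$ is unbounded over the resulting class.*

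**Remark 1.** By (4) below, $\delta\Gamma'$ solves the averaging equation satisfied by the function $Q$ of [11]. If $c$ is also convex, then $\Gamma$ is convex, which corresponds to a monotone $Q$. In general $R$ is only non-increasing, and $\Gamma$ can have several local minima.

## 3. Proofs of the main results

Fix $x$ and put $w(z)=\mathbb P(x+S>z)$. Statements about densities hold almost everywhere.

We shall use Hardy's lemma: if $g_1,g_2\ge0$ and $\int_0^yg_1\le\int_0^yg_2$ for all $y\le L$, then $\int_0^Lg_1\psi\le\int_0^Lg_2\psi$ for every non-increasing $\psi\ge0$.

### 3.1. The associated OSP as a relaxation

Let $V$ be the law of $S$. Let $\rho$ be the sum of $m$ and Lebesgue measure on $[0,\infty)$. We also write $\rho(y)=\rho([0,y])$. This function is concave and increasing, with $\rho(0)=a$. Comparing Laplace transforms in (1) gives
$$V*\rho=\text{Lebesgue measure on }[0,\infty). \tag{3}$$

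Put $p=-c'\ge0$ and
$$h(z)=c(\infty)+\int p(z+y)\,\rho(dy)=c(z)+\int p(z+y)\,m(dy).$$
By Tonelli's theorem, $\Gamma$ is locally absolutely continuous with $\Gamma'=F'-h$. The factorization and (3) yield
$$\mathbf EF(x+S)=J(x,0),\qquad \mathbf EF'(z+S)=H(z),\qquad \mathbf Eh(z+S)=c(z). \tag{4}$$
Identity (3) also gives $V*m=\mathbb P(S>y)\,dy$ on $[0,\infty)$. Hence $\mathbf ER(x+S)=\mathbf EC(x+S)-C(x)$, that is,
$$\mathbf E(F-\Gamma)(x+S)=C(x). \tag{5}$$

Let $\bar F(z)=\delta^{-1}\mathbf E|f'(z+I)|$. For a signed measure, or density, $\zeta$ with $\int(\bar F+h)\,d|\zeta|<\infty$, define
$$\Lambda(\zeta)=\mathbf EF(x+S)-\int F'\,d\zeta+\int h\,d\zeta .$$
Since $\mathbf Ee^{\theta S}<\infty$ and $\int_k^\infty(h-c)\le R(k)$, we have
$$\int_k^\infty(\bar F+h)\,w<\infty\quad\text{for every }k\in\mathbb R. \tag{6}$$

A *schedule* is a jointly measurable family $(\tau_u)_{u>0}$ of stopping times. One may think of $\tau_u$ as the time at which the unit initially at level $x-u$ is removed. A control removes units from the top down, whereas a schedule may remove them in any order. Define measures $\eta$ and $\xi$ by
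$$\int\varphi\,d\eta=\int_0^\infty\mathbf E\big[e^{-\delta\tau_u}\varphi(x-u+X_{\tau_u})\big]\,du,\qquad \xi=\eta*V .$$
By the strong Markov property and the lack of memory of $e_\delta$,
$$\int\varphi\,d\xi=\int_0^\infty\mathbf E\Big[\varphi\Big(x-u+\sup_{\tau_u\le t\le e_\delta}X_t\Big);\ \tau_u<e_\delta\Big]du. \tag{7}$$
The supremum is at most $S$, so
$$\xi((k,\infty))\le\int_k^\infty w\quad\text{for every }k. \tag{8}$$
Whenever $\Lambda(\xi)$ is defined, (4) gives
$$\Lambda(\xi)=J(x,0)-\int(H-c)\,d\eta. \tag{9}$$

Call a schedule *regular* if $\eta$ has a bounded density and $\int\cosh(\theta z)\,\eta(dz)<\infty$. In that case $\xi$ has a bounded integrable density, also denoted by $\xi$, and $\Lambda(\xi)$ is defined.

**Proposition 1.**

*(i) If $D$ is admissible and $\tau_u=\inf\{t:D_t>u\}$, then $J(x,D)=\Lambda(\xi)\ge U(x)$.*

*(ii) Each $D^k$ is admissible, $J(x,D^k)=\Lambda(w\mathbf 1_{(k,\infty)})$, and (2) holds.*

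*(iii) There are regular schedules with $\Lambda(\xi_n)\to U(x)$.*

*Proof.* By the strong Markov property, $H-v=\sup_\tau g_\tau$, where
$$g_\tau(y)=\mathbf E\big[e^{-\delta\tau}(H-c)(y+X_\tau)\big].$$

(i) The change of variables $t=\tau_u$ shows that the expected control cost is $\int c\,d\eta$. For the running cost, write
$$f(x+X_t-D_t)=f(x+X_t)-\int_0^{D_t}f'(x+X_t-u)\,du .$$
As $f$ is convex and non-negative, the same integral with $|f'|$ is at most $f(x+X_t)+f(x+X_t-D_t)$. Thus $\int\bar F\,d\xi<\infty$ and Fubini's theorem applies. Since $\{\tau_u<t\}\subset\{u<D_t\}\subset\{\tau_u\le t\}$, the expected running cost is $J(x,0)-\int H\,d\eta$. By (9),
$$J(x,D)=\Lambda(\xi)=J(x,0)-\int_0^\infty g_{\tau_u}(x-u)\,du\ge U(x).$$

(ii) For $D^k$, the event $\{\tau_u<e_\delta\}$ almost surely equals $\{x+S-u>k\}$. On this event the supremum in (7) is $S$. Hence $\xi=w\mathbf 1_{(k,\infty)}$. By (6), all the integrals in (i) converge absolutely, so $D^k$ is admissible. Finally,
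$$\int_k^\infty\Gamma'w=\mathbf E\Gamma(x+S)-\mathbf E\Gamma((x+S)\wedge k),$$
and (5) gives (2).

(iii) Each $g_\tau$ is continuous, by dominated convergence and the bound $\mathbf E[e^{-\delta\tau}\cosh(\theta X_\tau)]\le1$. By Lindelöf's theorem there is a sequence of stopping times $\sigma_1=\infty,\sigma_2,\ldots$ with $H-v=\sup_jg_{\sigma_j}$.

For $u\le n$, let $\tau_u$ be the first of $\sigma_1,\ldots,\sigma_n$ that maximizes $g_{\sigma_j}(x-u)$. For $u>n$, let $\tau_u=\infty$. This schedule is regular, and $\eta$ has density at most $n$. The claim follows from (9) and monotone convergence. ∎

### 3.2. Comparison with the barrier $b$

From now on $\xi$ comes from a regular schedule. Put $N(\ell)=\eta((-\infty,\ell])$. By (3),
$$\xi*\rho=N\quad\text{a.e., and $N$ is non-decreasing.} \tag{10}$$

**Definition 2 (Sweeps).** Let $\zeta$ be bounded and integrable, and put $Z(z)=\int_{-\infty}^z\zeta$ and $\Xi(z)=\int_{-\infty}^z\xi$. We call $\zeta$ a *sweep* of $\xi$ if $Z\le\Xi$, the open set $\{Z<\Xi\}$ is bounded below, and $Z$ is concave on each of its components.

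The same definition applies with any bounded, integrable, non-negative function in place of $\xi$.

**Lemma 1.** *A sweep of $\xi$ is non-negative and equals $\xi$ a.e. on $\{Z=\Xi\}$. A sweep of a sweep of $\xi$ is a sweep of $\xi$.*

*Proof.* Two Lipschitz functions have the same derivative a.e. on the set where they agree. On a bounded component $(\alpha,\beta)$ of $\{Z<\Xi\}$, the concave function $Z$ satisfies $Z\le\Xi(\beta)=Z(\beta)$, so it is non-decreasing. On an unbounded component, $\zeta$ is non-increasing and integrable, hence non-negative.

Now let $Z_2\le Z_1\le\Xi$ be the primitives of successive sweeps. At a point of $\{Z_2<\Xi\}$, either $Z_2<Z_1$ or $Z_2=Z_1<\Xi$. In both cases an affine function touches $Z_2$ locally from above at that point. A continuous function with this property at every point of an open interval is concave there. ∎

The next lemma reshapes $\xi$ so that it can be compared with $D^b$ using only the minimality of $\Gamma(b)$.

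**Lemma 2.** *Let $\lambda>1$. There are $k_0\in\mathbb R\cup\{\infty\}$, a sweep $\zeta$ of $\xi$, and a non-increasing $\omega:\mathbb R\to[0,1]$ with $\zeta\le\omega$ on $(k_0,\infty)$ and $\omega=w$ on $(b,\infty)$, such that*
$$\chi=\big(\lambda\zeta-(\lambda-1)\omega\big)\mathbf 1_{(k_0,\infty)}$$
*has the following properties.*

*(a) On $(-\infty,b)$, $\chi$ is non-negative and non-decreasing. On $(b,\infty)$, $w-\chi$ is non-negative and non-increasing.*

*(b) For every $k$, $\displaystyle\int_k^\infty(w-\chi)\le\lambda\int_k^\infty(w-\xi)$.*

*Proof.* *Step 1.* Put $M(k)=\int_k^\infty(w-\xi)$. This function is Lipschitz, is non-negative by (8), and tends to zero at $+\infty$. Since $\xi$ is integrable and $w(-\infty)=1$, there is $k_*$ such that $\int_k^\infty w\le\lambda M(k)$ for all $k\le k_*$.

Let $M_1$ equal $M$ on $(-\infty,k_*]$ and the greatest convex minorant of $M$ on $[k_*,\infty)$. Then $M_1$ is Lipschitz and $0\le M_1\le M$. It is non-increasing on $[k_*,\infty)$ and affine on each component of $\{M_1<M\}$.

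Set $\xi_1=w+M_1'$. We have $\int_{-\infty}^z(\xi-\xi_1)=M(z)-M_1(z)$, and $\xi_1$ is non-increasing on each of those components. So $\xi_1$ is a sweep of $\xi$. Also $\xi_1\le w$ on $(k_*,\infty)$.

*Step 2.* Put
$$g=\lambda\xi_1-(\lambda-1)w=w+\lambda M_1',\qquad T(k)=\int_k^\infty g=\int_k^\infty w-\lambda M_1(k).$$
Since $M_1\le M$, property (b) follows once we have
$$\int_k^\infty\chi\ge T(k)\quad\text{for all }k. \tag{11}$$
If $T\le0$ everywhere, take $k_0=\infty$, $\zeta=\xi_1$ and $\omega=w$. Then $\chi=0$ satisfies (a) and (11).

Otherwise $T$ attains its maximum at some $k_0>k_*$, because $T\le0$ on $(-\infty,k_*]$ and $T(\infty)=0$. Then
$$B(z):=\int_{k_0}^zg\ge0\qquad(z\ge k_0).$$

If $k_0\ge b$, again take $\zeta=\xi_1$ and $\omega=w$. Inequality (11) holds by the choice of $k_0$. The function $w-\chi$ equals $w$ to the left of $k_0$ and $-\lambda M_1'$ to the right. Both pieces are non-negative and non-increasing. Since $B\ge0$, we have $-\lambda M_1'(k_0+)\le w(k_0+)$. This proves (a).

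*Step 3.* Suppose that $k_0<b$. Let $B_1$ be the greatest convex minorant of $B$ on $[k_0,b]$. Then $0\le B_1\le B$, and $B_1=B$ at both endpoints.

On each component of $\{B_1<B\}$, replace $\xi_1$ and $w$ by their averages over that component. Call the resulting functions $\zeta$ and $\omega$. Then $\omega$ is non-increasing and $\zeta\le\omega$ on $(k_0,\infty)$.

On $(k_0,b)$ we have $\chi=B_1'$, which is non-negative and non-decreasing. On $(b,\infty)$ we have $w-\chi=-\lambda M_1'$. This proves (a). Inequality (11) follows from $B_1\le B$ when $k\ge k_0$, and from $T(k_0)\ge T(k)$ when $k<k_0$.

Finally, for $z$ in a component with left endpoint $\alpha$,
$$\lambda\int_\alpha^z(\xi_1-\zeta)=(B-B_1)(z)+(\lambda-1)\int_\alpha^z(w-\omega)\ge0,$$
because $w$ is non-increasing. The left side vanishes at the right endpoint, and $\zeta$ is constant on the component. So $\zeta$ is a sweep of $\xi_1$, and hence of $\xi$. ∎

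**Lemma 3.** *Let $\chi$ be as in Lemma 2. If $K\ge\lambda$ and $\chi*\rho\le KN$ a.e., then $J(x,D^b)\le K\Lambda(\xi)$.*

*Proof.* The function $\chi$ is bounded, vanishes near $-\infty$, and satisfies $|\chi|\le\lambda w$ on $(b,\infty)$. By (6), $\Lambda(\chi)$ is defined and the uses of Fubini's theorem below are justified. We have
$$\Lambda(\chi)-J(x,D^b)=\int_b^\infty\Gamma'\,(w-\chi)-\int_{-\infty}^b\Gamma'\chi .$$
By (a), the restriction of $w-\chi$ to $(b,\infty)$ is a positive mixture of indicators of bounded intervals $(b,k)$. Likewise, the restriction of $\chi$ to $(-\infty,b)$ is a positive mixture of indicators of bounded intervals $(k,b)$. The right side is therefore a positive mixture of the numbers $\Gamma(k)-\Gamma(b)\ge0$. It remains to show that $\Lambda(\chi)\le K\Lambda(\xi)$.

Convolve $\chi*\rho\le K\,\xi*\rho$ with $V$. By (3) and continuity,
$$\int_{-\infty}^k\chi\le K\int_{-\infty}^k\xi\qquad(k\le\infty). \tag{12}$$
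Consequently,
$$\int h\chi=c(\infty)\int\chi+\int p\,(\chi*\rho)\le K\int h\xi .$$

For the remaining terms we need
$$\mathbf EF(x+S)-\int F'\chi\le K\Big(\mathbf EF(x+S)-\int F'\xi\Big).$$
This inequality is linear in $F$. A non-negative convex function is a non-negative constant plus a positive mixture of the functions $(z-k)^+$ and $(k-z)^+$. The inequality is clear for a constant. For $(z-k)^+$ it follows from (b) and (8), and for $(k-z)^+$ it follows from (12). ∎

### 3.3. Proof of Theorem 1

We verify the hypothesis of Lemma 3 with $K=\lambda=2$. The function $\zeta*\rho$ need not be monotone, but a sweep inherits an averaged consequence of (10).

**Lemma 4.** *If $\zeta$ is a sweep of $\xi$, then*
$$\int_k^\ell\rho(\ell-z)\,\zeta(z)\,dz\le(\ell-k)\,N(\ell)\qquad(k<\ell). \tag{13}$$

*Proof.* For $\zeta=\xi$, the left side equals $\int_k^\ell(\xi\mathbf 1_{(k,\infty)})*\rho$. By (10), this is at most $\int_k^\ell N\le(\ell-k)N(\ell)$.

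For a general sweep, fix $\ell$ and let $\Delta(k)$ be the left side of (13) minus the right side. If $Z(k)=\Xi(k)$, then $\int_k^z\zeta\le\int_k^z\xi$ for all $z\ge k$. Since $\rho(\ell-z)$ is non-increasing in $z$, Hardy's lemma gives $\Delta(k)\le0$. Also $\Delta(\ell)=0$.

On a component of $\{Z<\Xi\}\cap(-\infty,\ell)$, the derivative $\Delta'(k)=N(\ell)-\rho(\ell-k)\zeta(k)$ is non-decreasing. So $\Delta$ is convex on this bounded interval and non-positive at both ends. Hence $\Delta\le0$ on it. ∎

**Lemma 5.** *Let $L>0$ and $n\ge0$. Let $\omega:[0,L]\to[0,\infty)$ be non-decreasing and continuous at $0$, and let $0\le\zeta\le\omega$ be measurable. Suppose that $a\zeta(0)\le n$ and that $\int_0^y\rho(z)\zeta(z)\,dz\le ny$ for all $y\le L$. Then*
$$\int_{[0,L]}(2\zeta-\omega)\,d\rho\le2n .$$

*Proof.* If $n=0$, then $\zeta=0$ $\rho$-a.e. and there is nothing to prove. So normalize $n=1$. Put
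$$\mu(y)=\rho(y)\omega(y),\qquad A(y)=\frac1y\int_0^y\mu,\qquad A(0)=\mu(0).$$
Both functions are non-decreasing, $A$ is continuous, and $A\le\mu$. For $y>0$,
$$\int_{[0,y]}\omega\,d\rho\le\frac{\rho(y)}y\int_0^y\omega\le\min\big(\mu(y),2A(y)\big). \tag{14}$$
The first inequality holds because $\rho$ is concave and $\omega$ is non-decreasing. The bound by $2A(y)$ follows from $\rho(y)\le\frac2y\int_0^y\rho(z)\,dz$ and Chebyshev's inequality for two non-decreasing functions.

If $A(L)\le1$, the claim follows from (14) and $2\zeta-\omega\le\omega$. Otherwise put
$$t=\inf\{y:A(y)\ge1\},\qquad s=\mu(t)\ge1,\qquad \psi=\rho'/\rho .$$
The function $\psi$ is non-increasing, and $\int_0^t\mu=t$. The function equal to $\mu$ on $(0,t)$ and to $1$ on $(t,L)$ therefore has a primitive that dominates the primitive of $\rho\zeta$. By Hardy's lemma,
$$\int_0^L\zeta\rho'=\int_0^L\rho\zeta\psi\le\int_0^t\omega\rho'+\int_t^L\psi .$$
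It follows that
$$\int_{[0,L]}(2\zeta-\omega)\,d\rho\le\Big[a\big(2\zeta(0)-\omega(0)\big)+\int_0^t\omega\rho'\Big]+\int_t^L(2-\mu)\psi .$$
If $t>0$, the bracket is at most $\int_{[0,t]}\omega\,d\rho\le\min(s,2)$, by (14). If $t=0$, it is at most $2-s\le\min(s,2)$.

For $y\ge t$ we have $\mu(y)\ge\omega(t)\rho(y)$. Substituting $r=\omega(t)\rho(y)$ and using $s\ge1$ gives
$$\int_t^L(2-\mu)\psi\le\int_s^\infty\frac{(2-r)^+}{r}\,dr\le(2-s)^+ .$$
The two bounds add up to $2$. ∎

*Proof of Theorem 1.* Proposition 1(i) and (ii) give $U\le G\le J(\cdot,D^b)$.

Take a regular schedule and apply Lemma 2 with $\lambda=2$. Choose a version of $\zeta$ with $0\le\zeta\le\omega$ everywhere on $[k_0,\infty)$. For $\ell<k_0$ we have $(\chi*\rho)(\ell)=0$.

Let $\ell>k_0$ be a continuity point of $\omega$ and a Lebesgue point of $\zeta$. Dividing (13) by $\ell-k$ and letting $k\uparrow\ell$ gives $a\zeta(\ell)\le N(\ell)$. So Lemma 5 applies to $\zeta(\ell-\cdot)$ and $\omega(\ell-\cdot)$, with $L=\ell-k_0$ and $n=N(\ell)$. It gives $(\chi*\rho)(\ell)\le2N(\ell)$.

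By Lemma 3, $J(x,D^b)\le2\Lambda(\xi)$. Proposition 1(iii) completes the proof. ∎

### 3.4. Proof of Theorem 2

*Proof of the inequality.* Without positive jumps, $S$ is exponential with mean $a$, or is zero with $a=0$ [8, Chapter 8]. Thus $m=a\delta_0$, and $\zeta*\rho=a\zeta+Z$ for every sweep $\zeta$ of $\xi$. We claim that
$$\zeta*\rho\le\kappa N\quad\text{a.e.} \tag{15}$$
If $a=0$, then $Z\le\Xi=N$. Suppose that $a>0$. On $\{Z=\Xi\}$ we have $\zeta*\rho=N$ a.e., by Lemma 1 and (10).

Let $\ell$ lie in a component of $\{Z<\Xi\}$ with left endpoint $k$, and put $L=\ell-k$. Since $\zeta$ is non-increasing on the component and $Z(k)=\Xi(k)$,
$$a\zeta(\ell)+Z(\ell)\le\Xi(k)+\Big(1+\frac aL\Big)\int_k^\ell\xi\le\kappa\Big[\Xi(k)+\frac1{1-e^{-L/a}}\int_k^\ell\xi\Big].$$
As $\xi=\eta*V$, the bracket is the $\eta$-integral of
$$z\mapsto\mathbb P(z+S\le k)+\frac{\mathbb P(k<z+S\le\ell)}{\mathbb P(S\le L)} .$$
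By lack of memory, this function equals $1$ for $z\le k$. It is at most $1$ on $(k,\ell]$ and vanishes beyond $\ell$. The bracket is therefore at most $N(\ell)$, which proves (15).

For any $\lambda>1$, the function of Lemma 2 satisfies $\chi\le\lambda\zeta$. So Lemma 3 applies with $K=\lambda\kappa$. Now let $\lambda\downarrow1$ and use Proposition 1(iii). ∎

The sharpness of $\kappa$ is proved in Example 2.

## 4. Applications and examples

We begin with the motivating application. Examples 2–5 then prove the sharpness in Theorem 2 and all of Theorem 3. In those examples the process has all exponential moments and the costs grow at most polynomially. Assumptions 1 and 2(ii) therefore hold for small $\theta$.

**Example 1 (Application: pollution abatement with several technologies).** As in [11], let the state be the logarithm of the emission rate, and let $f(z)=Ae^{\alpha z}$ with $A>0$ and $0<\alpha\le\theta$. Suppose that abatement uses technologies of increasing price as emissions fall. Then $c$ is a smoothed decreasing staircase, which is not convex. Assumption 2 holds for every smooth, bounded, non-increasing $c\ge0$ that is not identically zero.

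Let $X$ be the double-exponential jump diffusion of [11, Example 1], satisfying Assumption 1, with upward jumps of mean $1/\beta$. Let $r_1<\beta<r_2$ be the positive roots of $\phi=\delta$, with $\phi$ extended as a rational function. The Wiener–Hopf factor recalled there is
$$\mathbf Ee^{-qS}=\frac{r_1r_2(\beta+q)}{\beta(r_1+q)(r_2+q)} .$$
Reading off $m$ from (1), we obtain
$$\Gamma(z)=\frac A\delta\,\mathbf E(e^{\alpha I})\,e^{\alpha z}-C(z)+\frac{\beta\,c(z)}{r_1r_2}+\frac{(\beta-r_1)(r_2-\beta)}{r_1r_2}\int_0^\infty e^{-\beta y}c(z+y)\,dy .$$
By Theorem 1, the fixed emission cap $e^b$ costs at most twice as much as any abatement policy, whatever the number and prices of the technologies.

**Example 2 (Sharpness of $\kappa$, and Theorem 3(ii)).** Let $\delta=1$ and $X_t=(1-\varepsilon)t+\sqrt{2\varepsilon}\,W_t$, where $W$ is a Brownian motion. Since $\phi(1)=1$, the variable $S$ is exponential with mean $1$. Hence $\mathbf EI=-\varepsilon$ and $\Gamma=F-C+c$.

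Let $L$ be the maximizer in the definition of $\kappa$, and fix $s\in(1,1+1/L)$. Let $f$ be a mollification of $sz^+$ at scale $\varepsilon$. Let $c$ be smooth and non-increasing, equal to $1$ on $(-\infty,L]$ and to $0$ on $[L+\varepsilon,\infty)$. Then $F(z)=sz^++O(\varepsilon)$ uniformly in $z$, so
$$\inf_{k\le L}\Gamma(k)=1+O(\varepsilon),\qquad\Gamma(0)=1+O(\varepsilon),\qquad\Gamma(L+\varepsilon)=(s-1)L+O(\varepsilon).$$
As $(s-1)L<1$, every minimizer satisfies $b>L$ when $\varepsilon$ is small.

By Proposition 1(ii) and $h\ge0$, we have $J(0,D^k)\ge\mathbf EF(S\wedge k)$. Uniformly in $k>L$, this gives
$$J(0,D^k)\ge s(1-e^{-L})-O(\varepsilon),\qquad G(0)\le J(0,D^0)=1+O(\varepsilon). \tag{16}$$
Take $k=b$, let $\varepsilon\downarrow0$, and then let $s\uparrow1+1/L$. The resulting lower bound on $J(0,D^b)/G(0)$ tends to $\kappa$. This completes the proof of Theorem 2.

For $k\le L$ and $x=L+\varepsilon$, formula (2) gives
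$$J(x,D^k)\ge L+1-O(\varepsilon),\qquad G(x)\le J(x,D^x)=sL+O(\varepsilon). \tag{17}$$
Choose $s=(1+1/L)/\sqrt\kappa$, which lies in $(1,1+1/L)$. The ratios of the bounds in (16) and in (17) both tend to $\sqrt\kappa$. This proves Theorem 3(ii).

**Example 3 (The gap $4/3$ between control and stopping).** Let $X$ be a Poisson process of rate $1$. Then $I=0$ and $m(dy)=\delta^{-1}\mathbf 1_{(0,1)}(y)\,dy$, so
$$\Gamma(z)=\frac1\delta\Big(f(z)+\int_z^{z+1}c\Big)-C(z). \tag{18}$$
The functions
$$f_0(z)=\tfrac12z^++\tfrac12(z-1)^+,\qquad c_0=\mathbf 1_{(-\infty,3/2)}$$
satisfy $f_0(z)+\int_z^{z+1}c_0\ge1$ for all $z$. Let $f$ and $c$ be their convolutions with a smooth probability density supported in $[0,\varepsilon]$, where $\varepsilon<1/2$. The inequality is preserved and $C\le2$. Hence $\Gamma\ge1/\delta-2$.

Let $D$ be admissible and $x=0$. Since $X$ is non-decreasing, (7) gives
$$\int\Gamma'\,d\xi=\mathbf E\big[\Gamma(X_{e_\delta})-\Gamma(X_{e_\delta}-D_{e_\delta})\big].$$
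By Proposition 1(i) and (5), $J(0,D)=\mathbf E\Gamma(X_{e_\delta}-D_{e_\delta})$. Therefore
$$G(0)\ge1/\delta-2 .$$

On the other hand, $f$ vanishes on $(-\infty,0]$. So $J(y,0)\to0$ as $y\to-\infty$, and $U(0)=\int_{-\infty}^0v$. Start the OSP at $z-n$, with $z\in[0,1)$ and $n\ge1$ an integer.

- If $z<1/2+\varepsilon$, stop on reaching $z$. The cost is at most $(1+\delta)^{-n}$.
- Otherwise, stop on reaching $z+1$, where $c=0$. Since $f'(z)\le1/2$, the cost is at most $\frac12(1+\delta)^{-n}$.

Integrating over $z$ and summing over $n$ gives
$$U(0)\le\frac1\delta\Big(\frac34+\frac\varepsilon2\Big).$$
Letting $\delta,\varepsilon\downarrow0$ proves Theorem 3(i).

**Example 4 (Reflection at the stopping boundary).** Keep the Poisson process and let $\delta<1/2$. Choose a smooth convex $f$ with
$$f=0\text{ on }(-\infty,-\delta],\qquad f'=2\delta\text{ on }[0,1-\delta],\qquad f'=2\text{ on }[1,\infty).$$
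Choose a smooth non-increasing $c$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[1+\delta,\infty)$. Conditioning on the first jump gives
$$v(y)=\min\Big\{c(y),\ \frac{f'(y)+v(y+1)}{1+\delta}\Big\},\qquad 0\le v\le1 .$$
It follows in turn that $v(1)=1$ and $v(0)=1$, while $v(y)<1$ for $y\le-\delta$. Thus $x_0\in[-\delta,0]$. By (2) and (18),
$$J(0,D^{x_0})=\Gamma(x_0)\ge1/\delta .$$
Formula (18) also gives $\Gamma(0)\le2/\delta$ and $\Gamma(1-\delta)\le4$. Therefore
$$G(0)\le J(0,D^{1-\delta})=\frac{\delta\,\Gamma(0)+\Gamma(1-\delta)}{1+\delta}\le6 .$$
Letting $\delta\downarrow0$ proves Theorem 3(iii).

**Example 5 (Both shape conditions are needed).** Let $\delta=1$, $x=0$ and $n\ge2$. In both constructions $X$ is compound Poisson, with unit jumps at rate $1$ and large jumps at rate $1/n$. A large jump occurs before $e_\delta$ with probability $1/(n+1)$.

*A non-decreasing running cost.* Let the large jumps have size $n^2$, and let $c\equiv1/n$. Let $f$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Cancelling the unit jumps and ignoring the large ones shows that $G(0)\le2/n$. Barriers do much worse:

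- If $k\ge1$, the state is at least $1$ after the first jump. The running cost is then at least $1/2$.
- If $k<1$, the control cost is at least $(\mathbf EX_{e_\delta}-1)/n=1$.

*A non-decreasing control cost.* Let the large jumps have size $3$, and let $f(z)=z^2$. Let $c$ be smooth and non-decreasing, equal to $1/n$ on $(-\infty,1]$ and to $n$ on $[2,\infty)$. Cancel the unit jumps until the first large jump, and do nothing afterwards. This gives
$$G(0)\le\frac1n+\frac{\mathbf E(3+X_{e_\delta})^2}{n+1}=O(1/n).$$
For a barrier $k$ there are again two cases:

- If $|k|\ge1/2$, the state has modulus at least $1/2$ after the first jump. The running cost is then at least $1/8$.
- If $|k|<1/2$, the first large jump lands above $5/2$, and pushing it back costs at least $n/2$. The expected discounted cost is at least $n/(2n+2)\ge1/4$.

In both constructions $\inf_kJ(0,D^k)/G(0)\to\infty$ as $n\to\infty$. This proves Theorem 3(iv).
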